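# Sharp Off-Policy Bounds with Many Treatments: When a Closed Form Exists, and What It Costs Otherwise

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounding-robust policy learning minimizes the worst-case value of a policy. Hess et al. (2026) compute this value in closed form by averaging the sharp bounds of the individual treatments. We determine how far this approach extends beyond two treatments. (1) In a general class of one-versus-rest propensity models, the average is sharp for three treatments only in a single one-parameter family, which excludes the marginal sensitivity model (MSM). (2) Among models that do not depend on how treatments are listed or sampled, sharpness for every number of treatments forces a specific trimming bound. Under overlap, it forces the absence of confounding. (3) We quantify the loss. Under the pairwise MSM with $K$ treatments, the average overstates the confounding penalty by a factor of up to exactly $2-1/\lceil K/2\rceil$. For factorial treatments, we solve the symmetric minimax problem exactly. There, every deterministic policy can have a nearly vacuous bound while a randomized policy has almost no penalty.

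## 1 Introduction

Many treatment decisions have more than two options. A stroke patient, for example, may receive aspirin, heparin, both, or neither. When such decisions are learned from observational data, a common protection against unobserved confounding is to posit a sensitivity model and minimize the worst-case policy value (Kallus & Zhou, 2021).

Hess et al. (2026) give a convenient method for this task with discrete treatments. Their Proposition 4.1 writes the worst-case value as the policy-weighted average of the sharp bounds for the individual arms. The inner maximization disappears, and the objective becomes linear in the policy.

This average is always a valid bound, but it is sharp only if one confounder can be worst for all arms at once. For two arms under the MSM this holds (Dorn & Guo, 2023). For more arms, Bruns-Smith & Zhou (2023) point out that it is a relaxation. This leaves two questions. *Can a different sensitivity model repair the closed form? If not, how much can be gained by abandoning it?*

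In this paper, we answer both at the population level. Methodologically, we view a confounder as a noisy report of the treatment, and each potential outcome as a test based on that report.

Our **contributions** are as follows. (i) We characterize the one-versus-rest models for which the closed form is sharp. (ii) We prove an impossibility theorem for label-invariant models, including average-case and nonconvex ones. (iii) We find the exact price of the closed form under the pairwise MSM. (iv) We derive sharp bounds for factorial treatments, where the price is unbounded. Under weak confounding, we compute it for every graph of treatment comparisons.

## 2 Related work

**Policy learning under the MSM:** The MSM is due to Tan (2006), and its sharp arm-wise bounds to Dorn & Guo (2023) and Dorn et al. (2025). For binary treatments, Jin et al. (2025) show that the worst-case value is linear in the policy, so a deterministic policy is optimal. Basit et al. (2023) and Hess et al. (2026) handle many treatments by comparing each arm with the rest.

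**Simultaneous attainability:** Closest to our question is the remark of Bruns-Smith & Zhou (2023), which concerns a single model. Tan (2023) studies attainability for longitudinal strategies. Qi & Xiong (2026) characterize when sharp bounds compose in a constrained binary instrumental-variable model. Sensitivity analyses for vector treatments use copulas (Zheng et al., 2025) or outcome risk ratios (Agniel et al., 2026). The two models that survive our theorems are relatives of the contamination models of Horowitz & Manski (1995) and Bonvini & Kennedy (2022).

**Tools from other fields:** Our pairwise and factorial models say that the confounder is a differentially private report of the treatment (Dwork et al., 2006). We borrow randomized response on a subset (Kairouz et al., 2016) and the iterated testing curves of group privacy (Dong et al., 2022). The square-root effect in Section 4.4 is related to the max-information bound of Dwork et al. (2015). For uniform inputs, we obtain the exact testing curve in its place. Theorem 1 solves a joint mixability problem in the sense of Wang & Wang (2016). The constant in Theorem 5 is a variant of average distortion (Rabinovich, 2008).

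**Research gap:** We know of no earlier characterization of the multi-treatment sensitivity models that admit the closed form, and of no earlier exact minimax solution for the factorial MSM.

## 3 Problem setup

**Data:** The treatment $A$ takes $K$ values. Outcomes lie in $[0,1]$, and lower is better. All our models constrain each covariate stratum separately, so we fix $X=x$ and omit it. The data determine the nominal propensities $e_a>0$ and the laws $F_a$ of $Y$ given $A=a$, with means $\mu_a$. We write $\bar F=1-F$.

**Unobserved confounding:** A *confounder* is a family $P=(P_a)$, where $P_a$ is the law of a hidden variable $U$ given $A=a$. The marginal law of $U$ and the true propensities are
$$\bar P=\sum_b e_bP_b,\qquad W_a=\Pr(A=a\mid U)=e_a\frac{dP_a}{d\bar P}(U).$$
A *completion* adds potential outcomes $Y[a]\in[0,1]$ that are independent of $A$ given $U$ and satisfy $Y[a]\sim F_a$ given $A=a$. We write $\mathbb E_b$ for expectation given $A=b$. A *sensitivity model* specifies a nonempty class of admissible confounders.

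**Objective:** For a policy $\pi$, and with suprema over admissible completions, let
$$V^+(\pi)=\sup\sum_a\pi_a\mathbb EY[a],\qquad Q^+(a)=\sup\mathbb EY[a],\qquad \bar V(\pi)=\sum_a\pi_aQ^+(a).$$
Thus $V^+$ is the sharp bound and $\bar V$ is the closed form. Always $V^+\le\bar V$, with equality for deterministic policies. The *penalty* of a bound is its excess over the nominal value $V^0(\pi)=\sum_a\pi_a\mu_a$.

A model is **separable at $K$ arms** if $V^+=\bar V$ for all data and all policies on $K$ arms.

**Testing representation:** For two laws $P,P'$, define
$$R_{P,P'}(p)=\sup\{P'\phi:\ P\phi=p,\ 0\le\phi\le1\},\qquad \rho(R,F)=\int_0^1R(\bar F(y))\,dy .$$
The *testing curve* $R_{P,P'}$ is concave and nondecreasing. We use the following standard fact.

**Lemma 1.** *Among $[0,1]$-valued randomized functions of $U$ that have law $F$ under $P$, the largest mean under $P'$ is $\rho(R_{P,P'},F)$. Consequently,*
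$$V^+(\pi)=\sup_{P\text{ admissible}}\ \sum_a\pi_a\,\rho(R_{P_a,\bar P},F_a).\tag{1}$$

*Proof.* See Supplement A.1.

For two arms and $\Gamma>1$, the MSM says $\Gamma^{-1}P_0\le P_1\le\Gamma P_0$. Its largest testing curve is
$$T(p)=\min\{\Gamma p,\ 1-(1-p)/\Gamma\}.$$
This curve is attained by *randomized response*, in which $U$ equals $A$ flipped with probability $1/(1+\Gamma)$. In this notation, and with atoms at the quantile split, the objective of Hess et al. is
$$\sum_a\pi_a\{e_a\mu_a+(1-e_a)\rho(T,F_a)\}.\tag{2}$$

## 4 Limits of closed-form sharp bounds

We first characterize the separable models (Sections 4.1 and 4.2). We then compute the loss when separability fails (Sections 4.3 and 4.4) and draw the consequence for policy learning (Section 4.5).

### 4.1 One-versus-rest models

Let $\ell$ be a function on $(0,1)$, and put $h(t)=1-\ell(1-t)$. Call $\ell$ an *envelope* if $0\le\ell(t)<t$, the ratio $\ell(t)/t$ is nondecreasing, and $h(t)/t$ is nonincreasing. The monotonicity conditions say that splitting an arm by an independent coin cannot violate the model. The model $\mathcal M_\ell$ requires
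$$\ell(e_a)\le W_a\le h(e_a)\quad\text{almost surely, for every }a .$$
The MSM of Hess et al. has $\ell(t)=t/(t+\Gamma(1-t))$. The class also contains $c$-dependence (Masten & Poirier, 2018), with $\ell(t)=(t-c)_+$, and the risk-ratio model $\Gamma^{-1}\le W_a/e_a\le\Gamma$.

**Theorem 1.** *The model $\mathcal M_\ell$ is separable at three arms if and only if $\ell(t)=\lambda t$ for some $\lambda\in[0,1)$. In that case it is separable at every number of arms.*

*Proof.* See Supplement A.2.

The only repair within this class is therefore the one-sided model $W_a\ge\lambda e_a$, which allows a confounder to make an arbitrarily rare treatment common. For the MSM, the proof shows that Proposition 4.1 of Hess et al. fails, for suitable outcome laws, at every $\Gamma>1$ and every propensity vector on three arms.

### 4.2 An impossibility theorem for label-invariant models

The one-versus-rest MSM also depends on how the treatments are listed. Take four equally likely arms, and let $W$ be $(0.4,0.4,0.1,0.1)$ or its reverse with equal probability. The model holds with $\Gamma=3$. Yet comparing only the first and last arms requires $\Gamma=4$, and so does merging the first two arms and the last two.

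**Definition.** A model is *label-invariant* if admissibility of $(P_a)$ does not depend on $e$ and is preserved when arms are permuted, deleted, or duplicated.

Independence of $e$ means that subsampling an arm at random changes nothing, which is the usual appeal of odds ratios. Imposing the MSM, the model of Rosenbaum (1987), or an $f$-sensitivity model (Jin et al., 2022) on every pair of arms gives a label-invariant model.

Another example is the *erasure model*, which requires $P_a\ge(1-\epsilon)P_*$ for some common law $P_*$. In its extreme confounder, $U$ reveals the treatment with probability $\epsilon$ and is otherwise uninformative.

Finally, a model has *uniform overlap* if $\sup R_{P_0,P_1}(\delta)\to0$ as $\delta\downarrow0$, where the supremum is over admissible pairs. The first three examples have this property, provided $f$ is superlinear.

**Theorem 2.** *Let a label-invariant model be separable at every number of arms, and let $\epsilon$ be the supremum of $\mathrm{TV}(P_0,P_1)$ over its admissible pairs. Then, whenever the support of $F_a$ contains $1$,*
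$$Q^+(a)=e_a\mu_a+(1-e_a)\Big(\epsilon+\int_\epsilon^1F_a^{-1}(s)\,ds\Big).\tag{3}$$
*If the model also has uniform overlap, then $\epsilon=0$, so it allows no confounding. Conversely, the erasure model is separable at every number of arms and has the bounds (3).*

*Proof.* See Supplement A.3.

Thus no nontrivial sensitivity model combines label invariance, uniform overlap, and a sharp closed form. The theorem assumes no convexity, closedness, or parametric form.

### 4.3 The exact price under the pairwise MSM

Call a model *closed under mixing* if choosing among finitely many admissible confounders by an independent draw, recorded in $U$, is again admissible.

**Theorem 3.** *Consider any label-invariant model that is closed under mixing and equals the MSM on two arms. An example is the pairwise MSM, $P_a\le\Gamma P_b$ for all $a,b$. Then $\bar V$ equals (2), and for all data and policies,*
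$$\bar V(\pi)-V^0(\pi)\le\Big(2-\frac1{\lceil K/2\rceil}\Big)\big(V^+(\pi)-V^0(\pi)\big).$$
*For every $K\ge2$ and $\Gamma>1$, equality holds when $e$ and $\pi$ are uniform and all outcomes are Bernoulli with mean $1/(1+\Gamma)$.*

*Proof.* See Supplement A.4.

All these models reproduce the bounds of Hess et al. for deterministic policies. For randomized policies, almost half of the penalty can be spurious, but never more.

### 4.4 Extension to factorial treatments

For a combination of $m$ drugs, it is natural to bound the confounding of each drug while holding the others fixed. More generally, let $G$ be a connected graph on the arms, with distance $d$. The *MSM on $G$* requires $P_a\le\Gamma P_b$ whenever $a$ and $b$ are adjacent. The *factorial MSM* takes $G$ to be the cube $\{0,1\}^m$.

Let $T^{\circ j}$ be the $j$-fold iterate of $T$. Let $R_m$ be the piecewise linear curve through the points
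$$\Big(\Pr\{\mathrm{Bin}(m,\tfrac1{1+\Gamma})\ge j\},\ \Pr\{\mathrm{Bin}(m,\tfrac12)\ge j\}\Big),\qquad j=0,\dots,m+1 .$$

**Theorem 4.** *(a) Under the MSM on $G$,*
$$Q^+(a)=\sum_be_b\,\rho(T^{\circ d(a,b)},F_a).$$

*(b) Under the factorial MSM with uniform $e$ and a common outcome law $F$,*
$$\min_\pi V^+(\pi)=V^+(\mathrm{unif})=\rho(R_m,F).$$

*(c) In the setting of (b), let $F=\mathrm{Bernoulli}(p)$ and $m\to\infty$. For every fixed $\Gamma>1$, there are $p=p_m$ with*
$$\min_aQ^+(a)\to1\qquad\text{and}\qquad V^+(\mathrm{unif})\to0 .$$
*If instead $p\in(0,1)$ is fixed and $\log\Gamma=m^{-3/4}$, the two limits are $1$ and $p$.*

*Proof.* See Supplement A.5.

Under weak confounding, we can find the largest price over all data. Define
$$g(G)=\sup\ \limsup_{\Gamma\downarrow1}\ \frac{\bar V(\pi)-V^0(\pi)}{V^+(\pi)-V^0(\pi)},$$
where the supremum is over data and policies with a positive numerator.

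**Theorem 5.** *Let $w$ range over probability vectors, $e$ over positive probability vectors, and $z$ over $1$-Lipschitz functions on $G$. With $\bar z=\sum_be_bz_b$,*
$$g(G)=\sup_{w,e}\ \frac{\sum_{a,b}w_ae_b\,d(a,b)}{\max_z\sum_aw_a|z_a-\bar z|}.\tag{4}$$
*For the cube, with independent uniform signs $\sigma_i$,*
$$g(\{0,1\}^m)=\frac{m}{\mathbb E|\sigma_1+\dots+\sigma_m|}=(1.253\ldots+o(1))\sqrt m .$$
*Every connected graph on $K\ge2$ arms has $g(G)=O(\log K)$, and $3$-regular expanders attain this order.*

*Proof.* See Supplement A.6.

The stroke trial analyzed by Hess et al. has a $2\times2$ factorial treatment, for which $g=2$.

### 4.5 Consequences for policy learning

**Corollary 6.** *Consider the population minimizer of (2) over all policies.*

*(a) Under the pairwise MSM, its penalty can exceed that of a minimax policy by a factor arbitrarily close to $2-1/\lceil K/2\rceil$.*

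*(b) Under the factorial MSM with any fixed $\Gamma>1$ and sufficiently many factors, its worst-case value can exceed the minimax value by an amount arbitrarily close to $1$. This holds for every sensitivity parameter used in (2).*

*Proof.* See Supplement A.7.

These gains use structural assumptions. The pairwise MSM implies the one-versus-rest MSM with parameter $\Gamma$, and the factorial MSM implies it with parameter $\Gamma^m$. With those parameters, (2) remains a valid bound. Being linear, however, it cannot register the benefit of spreading a policy over arms that no single confounder can harm together.

## 5 Numerical illustration

Table 1 evaluates Theorem 4 for $\Gamma=2$, uniform propensities, and an observed event rate of $1/3$ in every arm. Here $Q^+(a)=1-\frac23(\frac34)^m$.

| Number of drugs $m$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| Any deterministic policy | 0.500 | 0.625 | 0.719 | 0.789 | 0.881 |
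| Minimax (uniform) policy | 0.500 | 0.500 | 0.563 | 0.594 | 0.666 |

*Table 1: Sharp worst-case event rates, computed from the exact formulas.*

Binary outcomes are only a convenience in the MSM examples. The testing curves are uniformly Lipschitz, so by (1) the gaps persist for nearby outcome laws with positive continuous densities.

**Conclusion:** Within the two classes studied here, a sharp closed form survives beyond two treatments only for contamination-type bounds. Under the pairwise and factorial MSM, minimax policies may have to randomize, and the gain from doing so can approach the whole range of the outcome. Efficient estimation of the resulting nonlinear bounds is not addressed here.

## A Proofs

When the observed outcomes are binary, we may take all potential outcomes to be binary. Indeed, replacing $Y[a]$ by a Bernoulli draw with mean $Y[a]$ changes neither the data nor any policy value.

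### A.1 Testing representation (Lemma 1)

For the upper bound, apply the definition of $R_{P,P'}$ to $\phi=\Pr(Y>y\mid U)$ and integrate over $y$.

For attainment, choose Neyman–Pearson tests $\phi_p$ that are nondecreasing in their size $p$. With $\xi$ an independent uniform variable, set
$$Y=\int_0^1\mathbf 1\{\xi<\phi_{\bar F(y)}(U)\}\,dy .$$
The events in the integrand decrease in $y$ and have probability $\bar F(y)$ under $P$. By right continuity, $Y\sim F$ under $P$. Its mean under $P'$ is $\rho(R_{P,P'},F)$.

For a fixed confounder, this construction can be applied to each arm separately, which gives (1). ∎

### A.2 One-versus-rest models (Theorem 1)

**Sufficiency.** Let $\ell(t)=\lambda t$ and take any admissible completion. Given $U$ and the potential outcomes, draw $U^*=b$ with probability $(W_b-\lambda e_b)/(1-\lambda)$. Then draw $A$ from $\lambda e+(1-\lambda)\delta_{U^*}$.

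The joint law of $A$ and the potential outcomes is unchanged, and they are independent given $U^*$. Moreover, $U^*\sim e$, so the confounder $U^*$ is admissible and does not depend on the completion. This one confounder therefore maximizes every term of (1).

**Necessity.** The functions $\ell$ and $h$ are nondecreasing, and $h(s)\le h(t)\le(t/s)h(s)$ for $s\le t$. Hence both are continuous. Put
$$v(t)=h(t)-\ell(t)>0,\qquad \theta(t)=\frac{t-\ell(t)}{v(t)}\in(0,1).$$
Then $v(1-t)=v(t)$ and $\theta(1-t)=1-\theta(t)$. A subscript $a$ denotes evaluation at $e_a$.

*Step 1: all propensities must be extreme.* Fix $e$ on three arms, and let $F_a$ be Bernoulli with mean $(1-\theta_a)\ell_a/e_a$. In any admissible completion, $\phi_a=\mathbb E[Y[a]\mid U]$ satisfies $\mathbb E[W_a\phi_a]=(1-\theta_a)\ell_a$. Since $h_a-e_a=(1-\theta_a)v_a$,
$$\begin{aligned}
\mathbb E\,\mathrm{dist}(W_a,\{\ell_a,h_a\})
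&\le\mathbb E\big[(W_a-\ell_a)\phi_a+(h_a-W_a)(1-\phi_a)\big]\\
&=(\ell_a+h_a)\big(1-\theta_a-\mathbb EY[a]\big).
\end{aligned}\tag{5}$$
Thus $Q^+(a)\le1-\theta_a$.

Equality is attained as follows. Let $W_a=h_a$ with probability $\theta_a$ and $W_a=\ell_a$ otherwise, and let $Y[a]=\mathbf 1\{W_a=\ell_a\}$. For $b\ne a$, put $W_b=e_b(1-W_a)/(1-e_a)$ and draw $Y[b]\sim F_b$ independently. This is admissible by the envelope conditions, because $e_b\le1-e_a$.

Separability for the uniform policy now gives a sequence of completions along which (5) tends to zero for all three arms. In a subsequential weak limit,
$$W_a\in\{\ell_a,h_a\},\qquad \sum_aW_a=1,\qquad \Pr(W_a=h_a)=\theta_a .$$

*Step 2: five cases.* The random set $H=\{a:W_a=h_a\}$ has constant weight $\sum_{a\in H}v_a$. Its possible values therefore form an antichain. Every arm lies in some but not all of them. On three points, such an antichain consists of all singletons, all pairs, or one singleton and its complement. Accordingly, $e$ satisfies one of the following:

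- (I) $v_1=v_2=v_3$ and $\sum_a\theta_a=1$;
- (II) $v_1=v_2=v_3$ and $\sum_a\theta_a=2$;
- (III$_a$) $v_a=v_b+v_c$, where $\{a,b,c\}=\{1,2,3\}$.

*Step 3: connectedness.* These conditions define five disjoint, relatively closed sets that cover the open simplex. The simplex is connected, so one condition holds everywhere. It is not (III$_a$), which fails at the center. Hence $v(s)=v(t)$ whenever $s+t<1$, so $v$ is constant.

In case (II), $1-\theta$ is additive. Continuity and $\theta(1/2)=1/2$ give $\theta(t)=1-t$. Then $\ell(t)=t-v(1-t)<0$ for small $t$, a contradiction.

In case (I), $\theta$ is additive. Hence $\theta(t)=t$ and $\ell(t)=(1-v)t$. ∎

For the MSM, $\theta(t)=(\Gamma t+1-t)/(1+\Gamma)$, so $\sum_a\theta_a=(\Gamma+2)/(\Gamma+1)\in(1,2)$. Also, $v(t)/t$ is strictly decreasing, so $v_a=v(e_b+e_c)<v_b+v_c$. All five cases therefore fail at every $e$.

### A.3 Label-invariant models (Theorem 2)

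*Step 1: arm-wise bounds.* Deleting arms shows that each pair $(P_a,P_b)$ in an admissible confounder is admissible. Conversely, duplication allows any admissible pair to be used for arm $a$ against all other arms. By Lemma 1,
$$Q^+(a)=e_a\mu_a+(1-e_a)\sup_R\rho(R,F_a),\tag{6}$$
where $R$ ranges over the testing curves of admissible pairs.

If $\epsilon=0$, then (3) follows. Assume $\epsilon>0$. Let $\mathcal T$ be the closure of the set of points $(P_0\phi,P_1\phi)$ over admissible pairs and tests. The maximum of $q-p$ on $\mathcal T$ is $\epsilon$. Let $p^*$ be the smallest $p$ with $(p,p+\epsilon)\in\mathcal T$.

*Step 2: $p^*=0$.* Suppose $p^*>0$. If $R(p_n)\ge q_n$, concavity and monotonicity give $R(p^*)\ge\min\{1,p^*/p_n\}q_n$. Hence $\sup_RR(p^*)=p^*+\epsilon$.

Take $K$ arms with Bernoulli$(p^*)$ outcomes and uniform $e$ and $\pi$. Separability gives completions with $\mathbb E_bY[a]\to p^*+\epsilon$ for all $b\ne a$. Along a subsequence, the law of $(Y[a])_a\in\{0,1\}^K$ given $A=b$ converges to some $N_b$. For every event $S$, we have $(N_a(S),N_b(S))\in\mathcal T$.

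For $b\neq a$, the event $S_a=\{y:y_a=1\}$ attains the largest possible value $\epsilon$ of $N_b(S)-N_a(S)$. Therefore
$$N_b(y)\ge N_a(y)\qquad\text{whenever }y_a=1.\tag{7}$$
If $y_a=y_b=1$, applying (7) in both directions gives $N_a(y)=N_b(y)$. Removing this $y$ from $S_a$ then preserves the difference $\epsilon$. Since $N_a(S_a)=p^*$ is minimal, we must have $N_a(y)=0$.

Thus all the $N_a$-mass of $S_a$ sits on the $a$-th unit vector. By (7), each $N_b$ gives mass at least $p^*$ to each of the $K$ unit vectors. So $Kp^*\le1$ for every $K$, a contradiction.

*Step 3: the bounds.* We now have $(0,\epsilon)\in\mathcal T$, so $\sup_RR(\delta)\ge\epsilon$ for every $\delta>0$. This rules out uniform overlap.

Fix $\delta\in(0,\epsilon)$, and apply separability to two arms with Bernoulli$(\delta)$ outcomes. We obtain a single admissible pair with both $R_{P_0,P_1}(\delta)\ge\epsilon-\delta$ and $R_{P_1,P_0}(\delta)\ge\epsilon-\delta$. Complementing the second test gives $R_{P_0,P_1}(1-\epsilon+\delta)\ge1-\delta$. By concavity and monotonicity,
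$$R_{P_0,P_1}(p)\ge\min\{1,p+\epsilon\}-2\delta\qquad(p\ge\delta).$$
Every admissible curve is at most $\min\{1,p+\epsilon\}$, and $\bar F_a(y)>0$ for $y<1$. Letting $\delta\downarrow0$ gives
$$\sup_R\rho(R,F_a)=\int_0^1\min\{1,\bar F_a(y)+\epsilon\}\,dy=\epsilon+\int_\epsilon^1F_a^{-1}(s)\,ds .$$
Together with (6), this proves (3).

*Step 4: the converse.* Pairs in the erasure model have total variation at most $\epsilon$, so (3) is an upper bound. Take $P_a=(1-\epsilon)\delta_*+\epsilon\delta_a$. Draw $Y[a]$ from the lowest $\epsilon$-fraction of $F_a$ if $U=a$, draw it from the remaining fraction if $U=*$, and set $Y[a]=1$ otherwise. This attains (3) for all arms at once. ∎

### A.4 Pairwise MSM (Theorem 3)

Equation (6) uses only label invariance, so $\bar V$ equals (2).

**The inequality.** Let $S$ be a uniformly random set of $\lfloor K/2\rfloor$ arms, independent of $A$. Let $B$ be $\mathbf 1\{A\in S\}$ flipped with probability $1/(1+\Gamma)$. The confounder $U=(S,B)$ is admissible by duplication and mixing.

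If $B\ne\mathbf 1\{a\in S\}$, draw $Y[a]$ from the top $1/(1+\Gamma)$-fraction of $F_a$. Otherwise draw it from the remaining fraction. Given $S$ and $A=b$, the variable $Y[a]$ has mean $\rho(T,F_a)$ if $S$ separates $a$ from $b$, and it has law $F_a$ otherwise. Two distinct arms are separated with probability
$$s_K=\frac{\lfloor K^2/4\rfloor}{\binom K2}=\Big(2-\frac1{\lceil K/2\rceil}\Big)^{-1}.$$
Hence $\mathbb EY[a]-\mu_a=s_K(Q^+(a)-\mu_a)$ for all $a$ simultaneously.

**Equality.** Take any admissible completion of the stated example. Put $H=\{a:Y[a]=1\}$ and $t=|H|/K$, so that the policy value is $\mathbb Et$. Since $W_a\le\Gamma W_b$ for all $a,b$,
$$\Pr(A\in H\mid U,H)\ge\ell(t),\qquad\text{where }\ell(t)=\frac{t}{t+\Gamma(1-t)} .$$
Let $J$ be the line that meets the convex function $\ell$ at $\lfloor K/2\rfloor/K$ and $\lceil K/2\rceil/K$, or its tangent if these coincide. The line has positive slope and lies below $\ell$ at every multiple of $1/K$. Therefore
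$$\frac1{1+\Gamma}=\Pr(A\in H)\ge\mathbb E\,\ell(t)\ge J(\mathbb Et).$$
In the construction above, $H$ is $S$ or its complement, and $W$ is proportional to $1$ on $H$ and to $\Gamma$ off $H$. Both inequalities are then equalities, so that construction maximizes $\mathbb Et$. ∎

### A.5 Factorial treatments (Theorem 4)

**(a)** Along each edge, $P_b\phi\le T(P_a\phi)$. Iterating along a shortest path and applying Lemma 1 gives the upper bound.

For attainment, fix $a$, let $P_b$ have distribution function $T^{\circ d(a,b)}$ on $[0,1]$, and put $Y[a]=F_a^{-1}(1-U)$. Adjacent arms have distances from $a$ that differ by at most one. By the chain rule, their density ratio lies in $\{\Gamma^{-1},1,\Gamma\}$ almost everywhere, so the confounder is admissible. It gives $\mathbb E_bY[a]=\rho(T^{\circ d(a,b)},F_a)$ for every $b$.

**(b)** The function $V^+$ is convex in $\pi$ and invariant under translations of the cube. Hence the uniform policy minimizes it.

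Put $\kappa=(\Gamma-1)/(\Gamma+1)$ and $L^*=\prod_{i=1}^m(1+\kappa\sigma_i)$, with independent uniform signs $\sigma_i$. Let $A'$ be uniform on the cube and independent of everything else.

*Claim.* If $L>0$ has mean one on the cube and its ratios along edges are at most $\Gamma$, then $\mathbb Ef(L(A'))\le\mathbb Ef(L^*)$ for every convex $f$.

We use the usual martingale comparison. Let $L'$ be the average of $L$ over the last coordinate. It has mean one and satisfies the same ratio condition. The two values being averaged are $L'(1\pm c)$ with $|c|\le\kappa$. By convexity,
$$\mathbb Ef(L)\le\mathbb E\tilde f(L'),\qquad \tilde f(x)=\tfrac12f((1+\kappa)x)+\tfrac12f((1-\kappa)x).$$
The function $\tilde f$ is convex, so induction on $m$ proves the claim.

For any admissible confounder, the law of $(A,U)$ has density $L_u(a)=2^mW_a(u)$ with respect to the law of $(A',U)$. Almost every $L_u$ satisfies the hypotheses of the claim. Thus, for each test with $\mathbb E\phi(A,U)=p$ and each $c\ge0$,
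$$\mathbb E\phi(A',U)\le cp+\mathbb E(1-cL_U(A'))_+\le cp+\mathbb E(1-cL^*)_+ .$$
By the Neyman–Pearson lemma, the infimum of the right side over $c$ is $R_m(p)$. Since $Y[A]\sim F$, Lemma 1 gives $\mathbb EY[A']\le\rho(R_m,F)$.

For attainment, let $U$ be $A$ with each coordinate flipped independently with probability $1/(1+\Gamma)$. Then $d(a,U)$ is $\mathrm{Bin}(m,1/(1+\Gamma))$ under $P_a$ and $\mathrm{Bin}(m,1/2)$ under $\bar P$, and it determines the likelihood ratio. Hence $R_{P_a,\bar P}=R_m$ for every $a$, and (1) gives equality.

**(c)** Each application of $T$ multiplies its argument by $\Gamma$ until the argument reaches $1/(1+\Gamma)$. This takes at most $\lceil\log(1/p)/\log\Gamma\rceil$ steps. Each later application divides the distance to $1$ by $\Gamma$. So $1-T^{\circ j}(p)\le\Gamma^{1-j}/p$, and by (a),
$$1-Q^+(a)\le\mathbb E\min\{1,\Gamma^{1-D}/p\},\qquad D\sim\mathrm{Bin}(m,\tfrac12).\tag{8}$$

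For fixed $\Gamma>1$, choose $s'$ and $s$ with
$$\log\frac{1+\Gamma}{2\sqrt\Gamma}<s'<s<\frac12\log\Gamma ,$$
and let $p_m=\exp(-sm)$. The right side of (8) tends to zero by the law of large numbers. The same law gives $-m^{-1}\log L^*\to\log\frac{1+\Gamma}{2\sqrt\Gamma}$ in probability. Taking $c=\exp(s'm)$ in the proof of (b),
$$R_m(p_m)\le\exp((s'-s)m)+\Pr\{L^*<\exp(-s'm)\}\to0 .$$

If $p$ is fixed and $\log\Gamma=m^{-3/4}$, then (8) again tends to zero. Since $m\kappa^2\to0$,
$$0\le R_m(p)-p\le\tfrac12\mathbb E|L^*-1|\le\tfrac12\sqrt{(1+\kappa^2)^m-1}\to0 .\qquad∎$$

### A.6 Weak confounding (Theorem 5)

Write $\eta=\Gamma-1$, and set
$$D_a=\sum_be_bd(a,b),\qquad M_a=\int_0^1\min\{F_a,\bar F_a\}\,dy,\qquad S(w,e)=\max_z\sum_aw_a|z_a-\bar z| .$$

**The formula.** Uniformly in $p$, we have $T^{\circ j}(p)=p+j\eta\min\{p,1-p\}+O(\eta^2)$. Theorem 4(a) gives
$$\bar V-V^0=\eta\sum_a\pi_aM_aD_a+O(\eta^2).\tag{9}$$

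Given a $1$-Lipschitz $z$, let $U\in\{-1,1\}$ with
$$P_b(\pm1)=\tfrac12(1\pm tz_b),\qquad t=\frac{\eta}{1+\eta\|z\|_\infty}.$$
This is admissible because $t=\eta(1-t\|z\|_\infty)$. For each arm $a$, one value of $U$ has $P_a$-probability $\frac12+O(\eta)$ and a $\bar P$-probability that is larger by $\frac t2|z_a-\bar z|$. By concavity,
$$R_{P_a,\bar P}(p)-p\ge\eta|z_a-\bar z|\min\{p,1-p\}-O(\eta^2).$$
Hence (1) gives $V^+-V^0\ge\eta\sum_a\pi_aM_a|z_a-\bar z|-O(\eta^2)$. Comparing with (9) and taking $w_a\propto\pi_aM_a$ proves "$\le$" in (4).

For the reverse inequality, take $\pi=w$ and fair-coin outcomes, so that $M_a=\frac12$. For any admissible confounder, $L_a=W_a/e_a$ satisfies $\sum_ae_aL_a=1$ and $L_a\le\Gamma^K$. It is therefore $\eta\Gamma^K$-Lipschitz on $G$, and
$$\sum_aw_a(\mathbb EY[a]-\mu_a)\le\sum_aw_a\mathrm{TV}(P_a,\bar P)=\tfrac12\mathbb E\sum_aw_a|L_a-1|\le\tfrac12\eta\Gamma^KS(w,e).$$
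Together with (9), this proves (4).

**The cube.** Let $\bar a=\sum_be_bb$, so that $D_a=\sum_i|a_i-\bar a_i|$. Take the random $1$-Lipschitz function $z_b=\sum_i\sigma_ib_i$. The map $x\mapsto\mathbb E|\sum_i\sigma_ix_i|$ is convex and invariant under permutations and sign changes. Averaging over permutations gives
$$\mathbb E|z_a-\bar z|\ge\frac{D_a}m\,\mathbb E\Big|\sum_i\sigma_i\Big| .$$
By (4), $g\le m/\mathbb E|\sum_i\sigma_i|$.

For uniform $e$ and $\pi$ and fair-coin outcomes, (9) equals $\eta m/4+O(\eta^2)$. Theorem 4(b) gives
$$V^+-V^0\le\tfrac12\mathbb E|L^*-1|=\tfrac\eta4\,\mathbb E\Big|\sum_i\sigma_i\Big|+O(\eta^2).$$
This proves equality. The asymptotic constant follows from the central limit theorem.

**General graphs.** We use Bourgain's theorem in the following form (Bourgain, 1985; Linial et al., 1995). For a universal constant $C$, every $K$-point metric space has a random $1$-Lipschitz function $z$ with
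$$\mathbb E|z_a-z_b|\ge\frac{d(a,b)}{C\log K}\qquad\text{for all }a,b .$$
Since $\sum_{a,b}w_aw_b|z_a-z_b|\le2S(w,e)$, it follows that
$$\sum_{a,b}w_aw_bd(a,b)\le2C\log K\cdot S(w,e).$$
The $1$-Lipschitz function $z_b=\sum_aw_ad(a,b)$ also gives
$$\sum_{a,b}w_ae_bd(a,b)-\sum_{a,b}w_aw_bd(a,b)=\sum_bw_b(\bar z-z_b)\le S(w,e).$$
Adding the two bounds yields $g(G)\le1+2C\log K$.

Finally, there are arbitrarily large $3$-regular graphs on which the variance of any function is at most a fixed constant times its mean squared increment along edges (Hoory et al., 2006). For uniform $w=e$, these graphs have $S(w,e)=O(1)$. A ball of radius $r$ contains at most $3\cdot2^r$ vertices, so the average distance is $\Omega(\log K)$. Hence $g(G)=\Omega(\log K)$. ∎

### A.7 Policy learning (Corollary 6)

Start from the equality example of Theorem 3 or from the fixed-$\Gamma$ example of Theorem 4(c). In both, the uniform policy is minimax by convexity and symmetry.

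Lower the event rate of one arm by a small $\delta>0$. The propensities are uniform, and the bracket in (2) is strictly increasing in the event rate for every sensitivity parameter. The unique minimizer of (2) therefore chooses that arm deterministically.

By (1), worst-case values are continuous in $\delta$, uniformly over policies. As $\delta\downarrow0$, the worst-case value of the minimizer tends to the unperturbed $Q^+(a)$, and the minimax value tends to the unperturbed $V^+(\mathrm{unif})$. Both nominal values tend to the common event rate. Theorems 3 and 4(c) now give the two claims. ∎
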